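# The Price of Routing in Reliable Network Control with Strict Latency Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-cost network control with per-packet deadlines is usually posed over routing policies, whose capacity region is given by a lifetime-driven flow conservation law. Nodes that can compute are not bound by this law. We determine, up to absolute constants, how much can be lost by obeying it. The setting is a lossless network with many sources, one destination, average link capacities, and lifetimes of at most $L$ slots. To deliver on time a fraction $1-\eta$ of what a network code delivers, where $0\le\eta\le 1/2$, routing needs in the worst case
$$\Theta\big(\log\min\{L,1/\eta\}\cdot\log\log L\big)$$
times the code's cost and capacity. The upper bound covers arbitrary codes and does not depend on the size of the network. The lower bound is attained by an XOR code on symmetric unit-capacity links with a common lifetime. In particular, the coded capacity region can exceed the flow-based one by a factor of order $\log L\log\log L$, and by no more. If all packets have lifetime $L$ and routing is granted $\Delta$ extra slots, with $L/\log L\le\Delta\le L$, the worst-case factor at $\eta=0$ over directed networks becomes $\Theta(L/\Delta)$.

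## I. Introduction

Industrial control, cooperative perception and augmented reality all collect data from many devices at one site, and the data is useful only for a short time. The user of such a service specifies a deadline and the fraction of packets that must meet it. The operator wants to honor this request at least cost.

Cai, Llorca, Tulino and Molisch [1], [2] solved this problem under average link capacities. They described the delay-constrained capacity region by a flow conservation law that tracks packet lifetimes, and gave a distributed policy whose cost approaches the minimum. Like the earlier work of Singh and Kumar [3], they optimize over policies that forward, hold or drop packets. The nodes of a cloud network can also *combine* packets. With one destination and no deadlines this brings no benefit, by the max-flow min-cut theorem. With deadlines, one must ask how far the routing optimum is from the true limit of the network.

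Previous studies of this question concern the throughput of a single source. Wang and Chen [4] showed that coding can raise it by a factor arbitrarily close to 2. Chekuri, Kamath, Kannan and Viswanath [5] bounded the factor by $O(\log L)$ through a multicut problem, which is studied further in [6]. Multicut bounds control the *total* delivered rate, which a policy may reach by abandoning its expensive sources. A reliability requirement close to one removes this freedom. Coding gaps are also known for completion times [7] and, recently, for throughput in undirected networks [8], [9], but these results use many destinations.

In this paper we find the worst-case gap for the multi-source least-cost problem of [1], as a function of both lifetime and reliability. Our contributions are as follows.

1. Routing can deliver on time a fraction $1-\eta$ of what any code delivers, using $O(\log\min\{L,1/\eta\}\log\log L)$ times the code's average rate on every link (Theorem 1).
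2. This order is necessary for all $L\ge4$ and $0\le\eta\le1/2$ (Theorem 2). This is our main result. At full reliability the gap is $\Theta(\log L\log\log L)$, so even the logarithmic bound of [5] does not extend to the multi-source capacity region.
3. For a common lifetime $L$, granting routing $\Delta$ extra slots reduces the gap to at most $(L+\Delta)/(\Delta+1)$. At full reliability this is order-optimal for $L/\log L\le\Delta\le L$ (Theorem 3).

## II. System Model

We consider the single-destination packet delivery problem of [1], without service functions. The network is a finite directed graph $(\mathcal V,\mathcal E)$ with destination $d$. Link $e$ is lossless, takes one slot, and has average capacity $C_e$ and cost $c_e\ge0$ per packet-sized transmission. We write $\log$ for $\log_2$, and set $1/\eta=\infty$ when $\eta=0$.

### A. Request Model

A packet of *type* $\sigma=(v,l)$ appears at node $v\ne d$ with lifetime $l\in\{1,\dots,L\}$. If it appears at time $t$, its deadline is $t+l$. Arrival counts are bounded and i.i.d. over time, with means $\lambda_\sigma$. A policy has *reliability* $\gamma$ if its rate of timely delivery is at least $\gamma\|\lambda\|_1$.

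### B. Routing Policy Space

A path from $v$ to $d$ is *timely* for type $(v,l)$ if it has at most $l$ links.

**Definition 1.** A *timely flow* assigns a nonnegative value to each pair of a type and a timely simple path for it. Its *rate* $r'_\sigma$ is the total value of type $\sigma$. Its *load* $x_e$ is the total value crossing link $e$, and its cost is $\langle c,x\rangle$.

This is the path form of the flows in [1]. Every packet routed on time follows a walk that contains a timely simple path. Conversely, a timely flow with $r'\le\lambda$ and $x\le C$ is realized by assigning paths to packets at random, since capacities constrain only averages. Hence $(\lambda,\gamma)$ lies in the *routing capacity region* exactly when such a flow has $\|r'\|_1\ge\gamma\|\lambda\|_1$.

### C. Coded Policy Space

Packet $p$ has deadline $\tau(p)$ and payload $X_p$. Payloads are independent and uniform on a finite alphabet, and information is measured in packets. Let $\omega$ collect all arrival counts, past and future, and all randomness used by the policy. It is independent of the payloads and known to every node for free.

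A *code* sends in slot $t$, on link $e=(v,v')$, a discrete symbol $Y_{e,t}$, which $v'$ knows at time $t+1$. The symbol is any function of $\omega$ and of the payloads and symbols that have reached $v$ by time $t$. Let $Z_t$ be everything that $d$ has received by time $t$. For a horizon $T$, set
$$r_\sigma=\frac1T\,\mathbb E\sum_{p}I_\omega(X_p;Z_{\tau(p)}),\qquad y_e=\frac1T\,\mathbb E\sum_{t=1}^{T+L}H_\omega(Y_{e,t}).\tag{1}$$
The first sum is over packets of type $\sigma$ that appear at times $1,\dots,T$. The subscript means that $\omega$ is held fixed.

**Definition 2.** A pair $(r,y)$ is *achievable* if it is a limit of pairs (1) along a sequence of codes with $T\to\infty$. Its cost is $\langle c,y\rangle$.

Always $r\le\lambda$. The definition admits nonlinear codes, feedback, partial decoding and decoding errors, and it charges each link only for the entropy that it carries.

### D. Problem Formulation

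**Definition 3.** The *price of routing* $\kappa(L,\eta)$ is the infimum of the numbers $\kappa$ with the following property. In every network with lifetimes at most $L$, every achievable $(r,y)$ admits a timely flow with
$$r'\le r,\qquad \|r'\|_1\ge(1-\eta)\|r\|_1,\qquad x\le\kappa y.\tag{2}$$

The last inequality holds link by link, so it bounds capacity and cost together.

## III. Relationships Between Coding and Routing

### A. Main Results

Let $L\ge4$ and $0\le\eta\le1/2$. Define
$$m=\lceil\log(L+1)\rceil+1,\qquad K=6\ln(m+1),\qquad G(L,\eta)=\log\min\{L,1/\eta\}\cdot\log\log L.$$

**Theorem 1.** Every achievable $(r,y)$ admits a timely flow satisfying (2) with
$$\kappa=K\min\{\ln(1/\eta),\ 2+2\ln(2L)\}.$$

**Theorem 2.** There is an absolute constant $c_0>0$ such that, for all $L\ge4$ and $0\le\eta\le1/2$, some network has the following properties.

1. Links come in opposite pairs of equal cost, with capacity 1 and cost 0 or 1. Each source generates one packet of lifetime $L$ per slot.
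2. An XOR code delivers every packet on time, and sends at most one packet-sized symbol per link in each slot.
3. Even if capacities are ignored, every timely flow with $r'\le\lambda$ and $\|r'\|_1\ge(1-\eta)\|\lambda\|_1$ costs at least $c_0G(L,\eta)$ times as much as the code. It also has load at least $c_0G(L,\eta)$ on some link.

**Corollary 1.** $\kappa(L,\eta)=\Theta(G(L,\eta))$. Moreover, if a code supports $(\lambda,\gamma)$ within the capacities, then $(\lambda/\kappa,\gamma)$ lies in the routing capacity region for some $\kappa=O(\log L\log\log L)$. This order cannot be improved.

*Proof.* The first claim combines the two theorems. For the rest, take $\eta=0$ in both and rescale the flows. ∎

These results can be read as follows. If routing may lose half of the traffic, the gap is only doubly logarithmic. In the worst case, each further order of magnitude of reliability costs it another $\Theta(\log\log L)$ multiples of the code's resources, until $\eta$ is about $1/L$.

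### B. One Scale of Delivery Cost

The *time-expanded graph* has vertices $(v,t)$ for $1\le t\le T+L$. It has a *holding arc* from $(v,t)$ to $(v,t+1)$, and a *transmission* $(e,t)$ from $(v,t)$ to $(v',t+1)$ for each link $e=(v,v')$. The *origin* of a packet is the vertex at which it appears.

We begin with a form of the generalized network sharing bound [10]; compare [5].

**Proposition 1.** Fix $\omega$. Let $\mathcal S$ be a set of packets and $F$ a set of transmissions. Suppose that for each $p\in\mathcal S$, every path from its origin to $(d,\tau(p))$ meets $F$. Then
$$\sum_{p\in\mathcal S}I_\omega(X_p;Z_{\tau(p)})\le\sum_{(e,t)\in F}H_\omega(Y_{e,t}).$$

*Proof.* Order $\mathcal S$ by nondecreasing deadline. Let $X_{<p}$ consist of the payloads before $p$ and all payloads outside $\mathcal S$. Neither $p$ nor a later packet of $\mathcal S$ can reach $(d,\tau(p))$ without meeting $F$, since holding arcs would extend such a path to that packet's own deadline. So $Z_{\tau(p)}$ is a function of $Y_F$ and $X_{<p}$. By independence, $I_\omega(X_p;Z_{\tau(p)})\le I_\omega(X_p;Y_F\mid X_{<p})$. By the chain rule, these terms sum to at most $H_\omega(Y_F)$. ∎

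Given link lengths $\ell\ge0$, let $\delta_\sigma(\ell)$ be the least length of a timely path for $\sigma$, or $\infty$ if there is none.

**Proposition 2.** For every achievable $(r,y)$, every $\ell\ge0$ and every $w>0$,
$$\sum_{\sigma:\ \delta_\sigma(\ell)\ge w}r_\sigma\le\frac Kw\langle\ell,y\rangle .$$

*Proof.* It suffices to treat a finite horizon. We construct a random cut, using truncated exponential radii as in metric decompositions [11].

*Profiles.* Let $u=(v,t)$ and let $z$ be an integer. For $z>t+L$, put $\varphi_u(z)=0$. For $z\le t+L$, let $\varphi_u(z)$ be the least length of a path from $v$ to $d$ with at most $z-t$ links, capped at $w$. It equals $w$ if no such path exists. Give holding arcs length zero. Then an arc $u\to u'$ of length $\ell_e$ satisfies
$$\varphi_{u'}(z)\ge\varphi_u(z)-\ell_e\quad\text{for all }z.\tag{3}$$

*Labels.* Take the perfectly balanced binary search tree on $\{1,\dots,2^j-1\}$, where $2^j>T+L$, with the half-integers as external leaves. Put $\mu=2\ln(m+1)/w$. Give each internal node $z$ an independent radius $A_z\in(0,w/2)$ with density $f(a)=\frac{m+1}{m}\mu\exp(-\mu a)$. The tail $S(b)=\Pr(A_z\ge b)$ satisfies
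$$f(b)=\mu\,(S(b)+1/m),\qquad 0\le b\le w/2.\tag{4}$$
Each vertex $u$ searches the tree from the root. At $z$ it moves right if $\varphi_u(z)>w/2+A_z$, moves left if $\varphi_u(z)<w/2-A_z$, and stops otherwise. Let $\chi(u)$ be the node or leaf at which it ends. Let $F$ be the set of arcs $u\to u'$ with $\chi(u')<\chi(u)$.

*Separation.* Consider a packet with $\delta_\sigma(\ell)\ge w$ and deadline $\tau$. Its origin has profile $w$ at all $z\le\tau$, so the origin's label exceeds $\tau$. The vertex $(d,\tau)$ has profile 0 at all $z\ge\tau$, so its label is below $\tau$. Hence every path between them meets $F$.

*Probability of cutting an arc.* Suppose that $u=(v,t)\to u'$ lies in $F$. Let $z$ be the first tree node at which the two searches act differently. Then $\varphi_{u'}(z)<\varphi_u(z)$. By (3), the arc is not a holding arc. Also $z\in[t,t+L]$, since both profiles equal $w$ for $z<t$, and $\varphi_u(z)=0$ for $z>t+L$.

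One of the thresholds $w/2\pm A_z$ lies in $[\varphi_u(z)-\ell_e,\varphi_u(z)]$. Put $b_z=|\varphi_u(z)-w/2|$. Then $A_z$ lies in a fixed set of measure at most $\ell_e$, all of whose points are at least $b_z-\ell_e$. Whether $u$ visits $z$ is independent of $A_z$, so (4) gives
$$\Pr(u\to u'\in F)\le\mu\ell_e\exp(\mu\ell_e)\sum_{z\in[t,t+L]}\Pr(u\text{ visits }z)\,\big(S(b_z)+1/m\big).$$
The terms with $S(b_z)$ are probabilities of stopping at distinct nodes, so they sum to at most 1. The nodes on a search path have distinct 2-adic valuations, and $[t,t+L]$ contains at most one multiple of $2^{m-1}$. So the search visits at most $m$ nodes of this window, and the whole sum is at most 2.

Since $\min\{1,2a\exp(a)\}\le3a$ for $a\ge0$, the arc is cut with probability at most $3\mu\ell_e=K\ell_e/w$. Apply Proposition 1, and average over the radii and over $\omega$. ∎

### C. All Scales of Delivery Cost

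*Proof of Theorem 1.* Maximize $\|r'\|_1$ over timely flows with $r'\le r$ and $x\le\kappa y$. By linear programming duality, the optimum is
$$\min_{\ell\ge0}\Big\{\kappa\langle\ell,y\rangle+\|r\|_1-\sum_\sigma r_\sigma\min\{1,\delta_\sigma(\ell)\}\Big\}.\tag{5}$$
The last sum equals $\int_0^1R(w)\,dw$, where $R(w)$ is the left side of Proposition 2. It suffices to bound this integral by $\eta\|r\|_1+\kappa\langle\ell,y\rangle$.

For $\eta>0$, use $R(w)\le\|r\|_1$ on $(0,\eta)$ and Proposition 2 on $(\eta,1)$. This shows that $\kappa=K\ln(1/\eta)$ suffices.

For the other bound, put $\ell^w_e=\min\{\ell_e,w\}$ if $\ell_e\ge w/(2L)$, and $\ell^w_e=0$ otherwise. A path with at most $L$ links and $\ell$-length at least $w$ has $\ell^w$-length at least $w/2$. Hence $R(w)\le2K\langle\ell^w,y\rangle/w$. Since $\int_0^\infty(\ell^w_e/w)\,dw=\ell_e(1+\ln 2L)$, the value $\kappa=2K(1+\ln2L)$ suffices for every $\eta\ge0$. ∎

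**Remark 1.** If there is only one type, Proposition 2 and (5) give $\kappa=K$ even for $\eta=0$. The dependence on reliability therefore cannot be seen in the unicast model of [4], [5].

## IV. Proposed Network and Code

To match Theorem 1, the same links must serve traffic at $\log\min\{L,1/\eta\}$ scales of delivery cost, with a gain of order $\log\log L$ at each scale. *Lines* will let different scales share links, and *gadgets* will give the gain within a scale. The difficulty is that the side-information links of one scale offer shortcuts to packets of other scales. We control the shortcuts between nearby scales by *stages*, and those between distant scales by *tiers*.

The side information is that of the butterfly network [12]. Indexing shared links by tuples resembles the product constructions of [13], [14].

### A. Links with Delays

We first build an acyclic network whose links have nonnegative integer delays. A link of delay zero is crossed within the slot, and delays are zero unless stated otherwise. A path is timely if its total delay is at most the lifetime. Each link carries one symbol per slot, addition is XOR, and absent packets count as zeros.

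Let $\psi$ be an integer function on the nodes that is nondecreasing along links. *Retiming by $\psi$* adds $\psi(v')-\psi(v)$ to the delay of each link $(v,v')$, and adds $\psi(d)-\psi(v)$ to the lifetime at each source $v$. The timely paths do not change. Our codes act identically in every slot, so they also survive retiming: node $v$ runs $\psi(v)$ slots behind.

### B. Lines

A *line* of length $\Lambda$ is a directed path $0^-,0^+,1^-,1^+,\dots,\Lambda^-,\Lambda^+$. The links $x^+\to(x+1)^-$ are *toll links* and cost 1. All other links of the construction cost 0.

A *ride* on an interval $[\alpha,\alpha']$ consists of:

- an entry node $P$, with *injection* links to $\alpha^+$ and $\alpha'^+$;
- an exit node $Q$, with *tap* links from $\alpha^-$ and $\alpha'^-$.

In each slot the line starts with the zero symbol. The symbol held by $P$ is added at both injection points, and $Q$ adds the two symbols that it taps.

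**Proposition 3.** Suppose that the rides on a line have distinct endpoints and that any two are nested or disjoint. Then each exit node recovers the symbol of its entry node.

*Proof.* The symbol at $x^-$ is the sum over the rides $[\alpha,\alpha']$ with $\alpha<x\le\alpha'$. A ride contributes to exactly one of its own two taps. Any other ride contributes to both of them or to neither. ∎

Let $\rho$ be a power of 3 such that $3\rho$ divides $\Lambda$. The *$\rho$-intervals* are $[(3x+1)\rho,(3x+2)\rho]$ for integers $0\le x<\Lambda/(3\rho)$. They contain no multiple of $3\rho$, so the intervals for all values of $\rho$ together satisfy the hypothesis of Proposition 3. They have one more property.

> **Toll rule.** A path that is injected by a ride on a $\rho$-interval, and next leaves the line by a tap of a $\rho'$-interval with $\rho'\ge\rho$, pays at least $\rho$ in between.

Indeed, both positions are multiples of $\rho$, and the second is strictly larger.

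### C. Gadgets

Fix integers $1\le s\le h$ and put $g=2^h$. For $0\le i<s$, define
$$g_i=g/2^i,\qquad u_0=1,\qquad B_i=8^{g_i}u_i,\qquad u_{i+1}=2sB_i .$$

Gadget $\mathcal A_i$ has a *lane* $(k,b)$ for all integers $1\le k\le g_i$ and $0\le b<B_i$. Each lane has nodes $\mathrm{in}_t$ and $\mathrm{out}_t$ for each *round* $t=1,\dots,2g_i$. A *slow link* leads from $\mathrm{out}_t$ to $\mathrm{in}_{t+1}$, or out of the gadget when $t=2g_i$.

In round $t$, lane $(k,b)$ belongs to the *group*
$$(t,\ b+u_i2^{t+k})\ \in\ \Gamma_i=\{1,\dots,2g_i\}\times\{0,\dots,2B_i-1\}.$$
Each group has a ride $(P,Q)$, to be placed on a line later. Every lane of a round-$t$ group has links $\mathrm{in}_t\to P$ and $Q\to\mathrm{out}_t$. It also has a *side link* from its node $\mathrm{in}_t$ to the node $\mathrm{out}_t$ of every *other* lane of the group.

Under the code, $P$ adds the packets of its lanes, and the ride carries the sum to $Q$. Each node $\mathrm{out}_t$ cancels the other packets using its side links. Thus every lane carries one packet per slot.

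A routed packet can avoid a ride only by changing lanes. The next proposition limits such changes.

**Proposition 4.** Let $(k_t,b_t)$, $0\le t\le2g_i$, be lanes such that lanes $t-1$ and $t$ share a round-$t$ group for each $t\ge1$. If $b_t<b_0+u_i$ for all $t$, then the lane is unchanged in at least $g_i$ rounds.

*Proof.* Sharing groups gives
$$b_t-b_0=u_i\sum_{t'=1}^t2^{t'}\big(2^{k_{t'-1}}-2^{k_{t'}}\big).$$
Suppose that $k_t<k_{t-1}$ for the first time in round $t$, and write $k=k_{t-1}$. The last term of the sum is at least $2^{t-1}2^k$. The earlier terms are nonpositive and total at least $-2^{t-1}(2^k-2^{k_0})$. Then $b_t-b_0\ge u_i$, a contradiction.

So $k_t$ is nondecreasing, and it changes fewer than $g_i$ times. When $k_t=k_{t-1}$, also $b_t=b_{t-1}$. ∎

### D. The Block

The *block* carries $s$ traffic *classes* $a=0,\dots,s-1$ through $s$ *stages* $i=0,\dots,s-1$. Put
$$D=u_s,\qquad \Lambda=g\,27^s,\qquad \rho_{a,i}=3^{2a+s-i},\qquad w_a=g\,3^{2a+s}\le\Lambda .$$
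Each ratio $D/B_i$ is an integer and is at least $2s$. Since $\sum_ig_i\le2g-2$ and $(2s)^s\le2^{h^2}\le2^{2g}$, we have $D\le2^{8g}$.

*1) Banks.* Stage $i$ has disjoint *banks* $\theta=0,\dots,2D/B_i-1$. A bank has one line of length $\Lambda$ for each tuple $(\xi_0,\dots,\xi_{s-1})\in\Gamma_i^s$.

For each class $a$, the bank has one copy of $\mathcal A_i$ for every choice of the coordinates $(\xi_{a'})_{a'\ne a}$ and of a $\rho_{a,i}$-interval. Group $\xi$ of this copy rides on the chosen interval, on the line obtained by setting $\xi_a=\xi$.

Lane $(k,b)$ of the copy has *level*
$$\beta=(\theta-2a)B_i+b,\tag{6}$$
and each of its slow links has delay $(4g)^\beta$. Copies whose levels lie outside $[0,D)$ are omitted.

*2) Replication.* Each pair $(a,\beta)$ with $0\le\beta<D$ occurs in exactly one bank of stage $i$. The number of its lanes is
$$g_i\,|\Gamma_i|^{s-1}\frac{\Lambda}{3\rho_{a,i}}=\nu_i\frac{\Lambda}{3^{2a+s+1}},\qquad\text{where }\nu_i=g_i3^i|\Gamma_i|^{s-1}.$$
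Let $\nu=\prod_i\nu_i$, and replace every bank of stage $i$ by $\nu/\nu_i$ disjoint replicas. Now $(a,\beta)$ has $\nu\Lambda/3^{2a+s+1}$ lanes in every stage.

*3) Hubs.* A *hub* $(i,a,\beta)$ has a link to the first node of each stage-$i$ lane of class $a$ and level $\beta$. The last slow link of such a lane leads to hub $(i+1,a,\beta)$, or to $d$ if $i=s-1$. Hub $(0,a,\beta)$ is a source. It generates one packet per slot for each of its lanes, with lifetime $(4g-1)(4g)^\beta$.

Under the code, a packet keeps its class and level and crosses $\sum_i2g_i<4g$ slow links. So every packet arrives on time.

*4) Counting.* Since $|\Gamma_i|=4g_iB_i$, stage $i$ has $(\nu/\nu_i)(2D/B_i)|\Gamma_i|^s=8\nu D/3^i$ lines. The block therefore has $N\le12\nu D$ lines. Class $a$ has total rate $R_a=\nu D\Lambda/3^{2a+s+1}$, and hence
$$R_aw_a=\frac{g\,\nu D\Lambda}{3}\ \ge\ \frac{g}{36}\,N\Lambda .\tag{7}$$

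### E. Performance Analysis

The indexing of the lines has the following consequence. It remains true when each line is contracted to a single node.

> **Coordinate rule.** If a walk leaves class $a$ through the entry node of group $\xi$, and next returns to class $a$ within the same bank, then it returns at the exit node of group $\xi$, possibly in another copy.

Indeed, every line and every copy visited in between has $a$-th coordinate $\xi$.

**Proposition 5.** Every timely path from a source of class $a_0$ costs at least $w_{a_0}$.

*Proof.* Let $\beta_0$ be the level of the source. The lifetime is below $(4g)^{\beta_0+1}$, so the path uses no slow link of level above $\beta_0$.

The path enters stage $i$ from some hub $(i,a_i,\beta_i)$ and stays in one bank $\theta$ during that stage. Let $a_s$ and $\beta_s$ be the class and level of its last lane. Call an index $i\in\{0,\dots,s\}$ *good* if
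$$a_i\ge a_0+i\qquad\text{and}\qquad\beta_0<\beta_i+u_i .$$
Index 0 is good. Index $s$ is not, because $a_s\le s-1$. Let $i<s$ be good with $i+1$ not good, and consider stage $i$.

*The path enters no class below $a_i$.* By (6), the levels of those classes in the bank are at least $(\theta-2a_i+2)B_i$. On the other hand,
$$\beta_0<\beta_i+u_i<(\theta-2a_i+1)B_i+B_i .$$
A path that enters a copy by a tap must cross one of its slow links in order to continue. So these classes cannot be entered.

*The path leaves the stage in class $a_i$.* Otherwise $a_{i+1}\ge a_i+1$. By (6), $\beta_i-\beta_{i+1}<(2s-1)B_i$. Then $\beta_0-\beta_{i+1}<2sB_i=u_{i+1}$, and $i+1$ would be good.

*The path pays in this stage.* Keep only its parts in class $a_i$, and identify all copies of this class in the bank. By the coordinate rule, these parts join into a traversal of all rounds of $\mathcal A_i$. Let $(k_0,b_0)$ be the lane entered from the hub, and let $(k_t,b_t)$ be the lane whose round-$t$ slow link is used. Lanes $t-1$ and $t$ share a round-$t$ group. All their levels are below $\beta_i+u_i$, so $b_t<b_0+u_i$.

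By Proposition 4, the lane is unchanged in at least $g_i$ rounds. No side link joins a lane to itself, so in each such round the path is injected into a line by a ride of class $a_i$. It leaves that line by a tap of class at least $a_i$. By the toll rule, it pays in total at least
$$g_i\,\rho_{a_i,i}\ \ge\ g\,2^{-i}\,3^{2(a_0+i)+s-i}\ =\ (3/2)^i\,w_{a_0}.\qquad∎$$

Thus a packet can escape the tolls of a stage, but only by moving to a more expensive class, and it cannot do so in every stage. Halving $g_i$ from stage to stage keeps $D$ singly exponential in $g$.

**Proposition 6.** Let $E=20sg$. There is a function $\Phi$ from the nodes of the block to $\{0,\dots,E\}$ that is constant on each line and strictly increasing along every link outside the lines.

*Proof.* Contract the lines. By the coordinate rule, a walk crosses the slow links of each class in a bank in strictly increasing order of rounds. So it crosses at most $\sum_i2sg_i\le4s(g-1)$ slow links in all. It uses at most $s$ links leaving hubs. Apart from those, it has at most four consecutive links that are not slow. Every walk therefore has at most $20s(g-1)+s+4\le E$ links. Let $\Phi(v)$ be the length of the longest walk ending at $v$. ∎

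### F. Stacking Blocks

Fix $J\ge1$, and put $W=2\Lambda$ and $U_j=W^{J-1-j}$. Take $N$ *long lines* of length $W^J$, one for each line of the block.

For each *tier* $j=0,\dots,J-1$, cut $[0,W^J]$ into $W^j$ *cells* of length $WU_j$. Place one copy of the block in each cell, as follows.

1. Retime the copy by $M_j\Phi$, where $M_j=(4g)^D(E+1)^j$. Its line links keep delay zero.
2. Move each ride to the corresponding long line, sending position $x$ to the start of the cell plus $xU_j$. The copy thus occupies the first half of its cell.
3. Identify its destination with the common destination $d$.

A ride of tier $j$ lies strictly inside a cell of tier $j$, while the endpoints of rides of earlier tiers lie on boundaries of such cells. So Proposition 3 applies to every long line. All copies can run their codes at once, at total cost at most $NW^J$ per slot.

**Proposition 7.** Every timely path from a source of tier $j$ and class $a$ costs at least $w_aU_j$.

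*Proof.* The lifetime is below $(4g)^D+EM_j\le M_{j+1}$. Every link of a later tier, other than a line link, has delay at least $M_{j+1}$. So the path uses no such link.

If the path uses only line links and links of its own copy of the block, it is a timely path of the block with every toll multiplied by $U_j$. Then Proposition 5 applies.

Otherwise, the first link of another copy that it uses is a tap of tier at most $j$. This tap lies at or beyond the end of the source's cell. The path joined that line in the first half of the cell, so it has crossed the second half and paid $\Lambda U_j\ge w_aU_j$. ∎

*Proof of Theorem 2.* We proceed in three steps.

*Step 1: the cost of routing.* The sources of tier $j$ and class $a$ have total rate $W^jR_a$, which is proportional to $W^j9^{-a}$. So each of the $sJ$ pairs $(j,a)$ carries at least a fraction $4/(9^sW^{J-1})$ of the traffic. Suppose that
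$$s=J=1\qquad\text{or}\qquad 9^sW^{J-1}\le1/\eta .\tag{8}$$
Then a flow of reliability $1-\eta$ delivers at least half of the traffic of every pair. By Proposition 7 and (7), its cost is at least
$$\sum_{j,a}\tfrac12W^jR_a\cdot w_aU_j\ \ge\ \frac{sJg}{144}\,NW^J .\tag{9}$$
There are $NW^J$ toll links, so one of them has load at least $sJg/144$.

*Step 2: unit delays, symmetric links and a common lifetime.* All lifetimes so far are below $M_J$. Define $\Psi(v)=(2W^J+2)\Phi(v)$, plus the index of $v$ along its long line, counted from 0, if it lies on one. Then $\Psi$ increases strictly along every link, and $0\le\Psi<4(E+1)W^J$.

Retime by $M_J\Psi$, so that all delays are positive. Replace each link by a chain of one-slot links with the same total delay, and put its cost on one link of the chain. Add the reverse of every link, at the same cost.

A simple path from a source $v$ to $d$ crosses chains completely. If it crosses one backward, it has at least $M_J(\Psi(d)-\Psi(v)+2)$ links and is late. So no new timely simple paths arise.

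Since $s\le h$ and $g\ge2$, we have $E+1\le21g^2$ and $W\le2g^6$. All lifetimes are now below
$$4(E+1)W^JM_J=4(E+1)\,(4g)^D\,\big((E+1)W\big)^J\ \le\ 2^{2^{9g}}g^{23J}.\tag{10}$$
Suppose that this is at most $L$. Move each unit of source rate to a new source, joined to the old one by a free two-way chain whose length brings the lifetime to exactly $L$. Properties 1 and 2 now hold, and (9) is unchanged.

*Step 3: the parameters.* If $\log L<2^{19}$, then $G(L,\eta)$ is bounded, and a single two-way link of cost 1 proves the theorem for small enough $c_0$.

Otherwise, let $g=2^h\ge2$ be the largest power of two with $2^{9g+1}\le\log L$. Then $g\ge(\log\log L)/19$. Put $n=\log\min\{L,1/\eta\}$, and choose
$$(s,J)=\begin{cases}\big(h,\ \lfloor n/(46h)\rfloor\big)&\text{if }n\ge46h,\\[2pt] \big(\max\{1,\lfloor n/46\rfloor\},\ 1\big)&\text{if }n<46h.\end{cases}$$
In both cases $1\le s\le h$, $sJ\ge n/92$ and $46hJ\le\log L$. Each of the two factors on the right of (10) is therefore at most $\sqrt L$.

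Condition (8) also holds. In the first case, $9^sW^{J-1}\le g^{7J}\le2^n\le1/\eta$. In the second, either $s=1$ or $9^s\le2^n\le1/\eta$.

Hence the factor $sJg/144$ in (9) is at least an absolute constant times $G(L,\eta)$. ∎

**Remark 2.** We have not optimized the constants. The construction is very large, and its advantage appears only at extremely long lifetimes. The example in the next section gives a gap of order $\log L$ with a single line.

## V. Effects of Extra Lifetime

We now ask how much of the gap remains when routing may be somewhat late.

**Theorem 3.** Suppose that all packets have lifetime $L\ge4$, and that routing may use paths with up to $L+\Delta$ links, for an integer $\Delta\ge0$.

1. Every achievable $(r,y)$ admits such a flow with $r'=r$ and $x\le\frac{L+\Delta}{\Delta+1}\,y$.
2. If $L/\log L\le\Delta\le L$, there is a directed network in which an XOR code delivers every packet within $L$ slots, while routing all packets within $L+\Delta$ slots costs at least $L/(48\Delta)$ times as much.

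*Proof.* 1) Fix $\ell\ge0$ and $\omega$. Let $\delta'_p$ be the least length of a path with at most $L+\Delta$ links from the source of $p$ to $d$.

Consider the batch of packets counted in (1) that appear at times $t_0,\dots,t_0+\Delta$, and put $z=t_0+\Delta+L$. For $t\le z$, let $\varphi(v,t)$ be the least length of a path from $v$ to $d$ with at most $z-t$ links. For each packet $p$ of the batch, $\varphi$ is at least $\delta'_p$ at its origin and is zero at $(d,\tau(p))$. It never decreases along a holding arc.

For $w>0$, let $F_w$ consist of the transmissions $u\to u'$ in slots $t_0,\dots,z-1$ with $\varphi(u)\ge w>\varphi(u')$. Proposition 1 applies to $F_w$ and the batch packets with $\delta'_p\ge w$. A transmission on $e$ belongs to $F_w$ for a set of values $w$ of measure at most $\ell_e$. Integrating over $w\in(0,1]$ gives
$$\sum_{p\text{ in the batch}}\min\{1,\delta'_p\}\,I_\omega(X_p;Z_{\tau(p)})\le\sum_{t=t_0}^{z-1}\sum_e\ell_eH_\omega(Y_{e,t}),$$
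where slots outside $1,\dots,T+L$ are omitted.

Sum over all integers $t_0$ and average over $\omega$. Each packet is counted $\Delta+1$ times, and each transmission $L+\Delta$ times. The claim follows from (5), applied with lifetime $L+\Delta$.

2) Let $s=\lfloor L/(8\Delta)\rfloor$. If $s=0$, a single link suffices. Otherwise take one line of length $3^s$. For each $a=0,\dots,s-1$, place a ride of class $a$ on every $3^a$-interval. Its entry node is a source of one packet per slot, with lifetime $(s-1-a)(\Delta+1)$. Its exit node has a link to $d$ whose delay equals this lifetime. By Proposition 3, the code delivers everything on time, at cost at most $3^s$.

Even with $\Delta$ extra slots, a routed packet of class $a$ cannot use the exit of a class below $a$. By the toll rule it pays at least $3^a$. Class $a$ has $3^{s-1-a}$ sources, so routing costs at least $s\,3^{s-1}$. The ratio of the two costs is at least $s/3\ge L/(48\Delta)$.

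Finally, retime by the function that is 0 at the sources, counts $1,2,\dots$ along the line, and takes the next two values at the exit nodes and at $d$. All delays become positive. All lifetimes are at most $(s-1)(\Delta+1)+2\cdot3^s+4$. This is at most $L$, because $s\Delta\le L/8$ and $1\le s\le(\log L)/8$. Subdivide the links and pad the lifetimes to $L$ as before. ∎

## VI. Conclusion

We compared least-cost routing under strict deadlines with arbitrary network coding, in lossless single-destination networks with average link capacities. The worst-case price of routing is $\Theta(\log\min\{L,1/\eta\}\log\log L)$. The lifetime-driven flow region of [1] is therefore within a factor $O(\log L\log\log L)$ of the information-theoretic capacity region in every such network, and no bound of smaller order holds. The logarithmic factor comes from having to serve almost all of many sources whose delivery costs differ. For a common lifetime, extending the deadline by a constant fraction reduces the gap to a constant. The corresponding question for networks with service functions remains open.
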